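\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\usepackage[parfill]{parskip}
\usepackage{hyperref}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\epsilon}
\newcommand{\cond}{\mathsf{COND}}
\newcommand{\pcond}{\mathsf{PCOND}}
\newcommand{\qcond}{\mathsf{QCOND}}
\newcommand{\pqcond}{\mathsf{PQCOND}}
\newcommand{\acc}{\operatorname{acc}}
\newcommand{\Equal}{\textup{\textsf{Equal}}}
\newcommand{\Far}{\textup{\textsf{Far}}}
\DeclareMathOperator{\tr}{Tr}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{definition}
\newtheorem{alg}{Algorithm}

\title{Near-optimal quantum conditional query complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

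\begin{document}
\maketitle

\begin{abstract}
We give new algorithms and lower bounds for the pairwise quantum conditional oracle of Sardharwalla, Strelchuk and Jozsa. We (a) estimate the $L_1$ distance between two unknown distributions on $N$ points to error $\eps$ with $\tilde O(\sqrt{\log N}/\eps)$ queries, and prove this optimal up to factors polynomial in $\log\log N$ and $\log(1/\eps)$, whereas the best previous bound for merely testing equality was $\tilde O(\log^4N/\eps^{14})$; (b) show that uniformity testing takes $\Theta(1/\eps)$ queries, estimating the distance from uniformity takes $\tilde\Theta(1/\eps)$, and identity testing at fixed small $\eps$ takes $\Theta((\log N/\log\log N)^{1/3})$; and (c) show that testing whether an $n$-dimensional state is maximally mixed takes $\Theta(\sqrt n/\eps)$ queries, improving on $\tilde O(n^{3/4}/\eps)$.
\end{abstract}

\section{Introduction}

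A large data set is often accessible only through random samples, and \emph{distribution testing} asks how few samples reveal a given property of it. With ordinary samples, even basic questions have a cost polynomial in the size $N$ of the domain. The \emph{conditional sampling oracle} $\cond$~\cite{CRS,CFGM} lowers this cost by returning samples conditioned on a set $S$ of the tester's choice. Much of the saving survives for the pairwise oracle $\pcond$, for which $S$ must be a pair or the whole domain.

Sardharwalla, Strelchuk and Jozsa~\cite{SSJ} introduced the quantum versions $\qcond$ and $\pqcond$. They obtained four $\pqcond$ bounds by placing a quantum comparison routine inside the testers of Canonne, Ron and Servedio~\cite{CRS}. Two of these have since been overtaken by classical algorithms of Narayanan~\cite{Nar}. In this paper we improve on the best known bound for all four problems, and prove lower bounds that match in several cases.

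\subsection{Results}

\textbf{Testing and estimation of distributions.}
Let $|\cdot|$ be the $L_1$-norm and $u$ the uniform distribution. We consider five tasks.
\begin{enumerate}
\item \textit{Uniformity Test:} for an unknown $p$, distinguish $p=u$ from $|p-u|\ge\eps$.
\item \textit{Known-distribution Test:} for an unknown $p$ and a known $q$, distinguish $p=q$ from $|p-q|\ge\eps$.
\item \textit{Unknown-distribution Test:} the same, with both distributions unknown.
\item \textit{Distance from uniformity:} estimate $|p-u|$ to additive error $\eps$.
\item \textit{Distance estimation:} estimate $|p-q|$ to additive error $\eps$, with both distributions unknown.
\end{enumerate}
The first four are the tasks of~\cite{SSJ}, and the fifth contains them all. Our main result is that, with $\Lambda(N)=\log N/\log\log N$, the $\pqcond$ query complexity of distance estimation lies between
\[
\Omega\left(\frac{\sqrt{\Lambda(N)}}{\eps}\right)\qquad\text{and}\qquad
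O\left(\frac{\sqrt{\log N}}{\eps}\log^3\frac2\eps\right).
\]
Table~\ref{tbl} lists all the bounds. Here $\tilde O(f)$ hides powers of $\log f$. The lower bounds match the upper bounds for tasks 1, 4 and 5, and for task 2 at fixed $\eps$. For task 3 a gap remains.

\begin{table}[h]
\centering\small
\def\arraystretch{1.9}
\setlength{\tabcolsep}{3pt}
\begin{tabular}{lcccc}
\hline
\textbf{Task} & $\pcond$ & $\pqcond$~\cite{SSJ} & $\pqcond$ \textit{[this work]} & Lower bound \textit{[this work]}\\
\hline
1. Uniformity & $\tilde O\big(\frac1{\eps^2}\big)$~\cite{CRS} & $\tilde O\big(\frac1\eps\big)$ & $O\big(\frac1\eps\big)$ & $\Omega\big(\frac1\eps\big)$\\
2. Known & $\tilde O\big(\frac{\sqrt{\log N}}{\eps^2}\big)$~\cite{Nar} & $\tilde O\big(\frac{\log^3N}{\eps^3}\big)$ & $\tilde O\big(\min\big\{\frac{\log^{1/3}N}{\eps^{4/3}},\frac{\sqrt{\log N}}{\eps}\big\}\big)$ & $\Omega\big(\frac{\Lambda(N)^{1/3}}{\eps^{2/3}}+\frac1\eps\big)$\\
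3. Unknown & $\tilde O\big(\frac{\log^6N}{\eps^{21}}\big)$~\cite{CRS} & $\tilde O\big(\frac{\log^4N}{\eps^{14}}\big)$ & $\tilde O\big(\frac{\sqrt{\log N}}{\eps}\big)$ & $\Omega\big(\frac{\Lambda(N)^{1/3}}{\eps^{2/3}}+\frac1\eps\big)$\\
4. Distance from $u$ & $\tilde O\big(\frac1{\eps^2}\big)$~\cite{Nar} & $\tilde O\big(\frac1{\eps^{13}}\big)$ & $\tilde O\big(\frac1\eps\big)$ & $\Omega\big(\frac1\eps\big)$\\
5. Distance & --- & --- & $\tilde O\big(\frac{\sqrt{\log N}}{\eps}\big)$ & $\Omega\big(\frac{\sqrt{\Lambda(N)}}{\eps}\big)$\\
\hline
\end{tabular}
\caption{Query complexity with pairwise conditional oracles. The lower bounds are for $\pqcond$.}
\label{tbl}
\end{table}

\textbf{Unrestricted conditioning.}
It is asked in~\cite{SSJ} whether $\qcond$ offers an advantage over $\pqcond$. We show that with $\qcond$ the distance can be estimated in $\tilde O(\log\log N/\eps)$ queries, and in $\tilde O(1/\eps)$ queries if $q$ is known. Our lower bound rules out both for $\pqcond$.

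\textbf{Quantum spectrum testing.}
Suppose we may choose a basis and make $\pqcond$ queries to the outcome distribution of an $n$-dimensional state in that basis. In~\cite{SSJ}, $\tilde O(n^{3/4}/\eps)$ queries are used to decide whether the state is maximally mixed or $\eps$-far from it in trace norm. We show that the complexity is $\Theta(\sqrt n/\eps)$. We also confirm the conjecture made there that, for the operator norm, the number of queries can be taken independent of $n$.

\subsection{Motivation}

\textbf{Comparing preferences.}
Suppose that a customer offered products $x$ and $y$ picks $x$ with probability $p(x)/(p(x)+p(y))$. A free purchase is then a sample from $p$, and a head-to-head trial is a pair query. Two populations will never have exactly the same tastes, so the useful question is how far apart they are. Our results show that the distance can be estimated with far fewer queries than were previously used to test equality.

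\textbf{The extent of the quantum advantage.}
Amplitude estimation suggests a quadratic saving in $\eps$, but says little about $N$. The classical complexity of the Known-distribution Test is $\Omega(\sqrt{\Lambda(N)})$~\cite{CRS}. Our bound $\Theta(\Lambda(N)^{1/3})$ shows that quantum pair queries also give a provable saving in the domain size, and determines how large it is.

\subsection{Outline}
Section~\ref{s:prelim} fixes the model and the quantum subroutines. Section~\ref{s:compare} develops our two tools, \textsc{QDistance} and \textsc{QDifference}. We apply them to distributions in Section~\ref{s:dist}, to Boolean functions in Section~\ref{s:bool}, and to quantum states in Section~\ref{s:spec}. The longer proofs, including those of all lower bounds, are in the Appendix. Earlier ideas are credited where they are used.

\section{Preliminaries and Notation}\label{s:prelim}

Distributions are on $[N]=\{0,\dots,N-1\}$. We write $p(S)$ for the weight of a set and $p_S$ for $p$ conditioned on $S$. Logarithms are to base $2$, $\eps\in(0,1]$, and $N\ge16$ whenever $\log\log N$ appears. Implied constants are absolute, and $(a)_+=\max(a,0)$.

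\begin{defn}[Quantum conditional oracles~\cite{SSJ}]
A \emph{table} of length $T$ for $p$ has a row $(O(S,t))_{t\in[T]}$ for each nonempty $S\subseteq[N]$, in which each $x$ occurs with frequency $p_S(x)$. If $p(S)=0$, we allow the row to be any string of elements of $S$. A $\qcond$ query applies
\[ \ket S\ket t\ket\beta\mapsto\ket S\ket t\ket{\beta+O(S,t)\bmod N}. \]
For $\pqcond$, only the rows with $|S|\in\{2,N\}$ are present.
\end{defn}

An algorithm is given $T$. It must succeed with probability at least $2/3$ on every table, with a query bound independent of $T$. Only queries are counted. Inverse and controlled queries cost one query each.

Querying a uniform superposition over $t$ gives a \emph{coherent sample} from $p_S$. In this way a classical procedure using $k$ conditional samples becomes a unitary circuit using $k$ queries. Samples from a known distribution, or conditioned on a singleton, are free. A \emph{use} of a circuit means a possibly controlled application of it or of its inverse.

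\begin{lem}[Amplitude estimation~\cite{BHMT}]\label{lem:ae}
Suppose a circuit outputs heads with probability $H$. For each integer $M\ge1$, a procedure $\textsc{Est}(M)$ with $O(M)$ uses of the circuit returns $\hat H\in[0,1]$ such that
\[ \E\big(\sqrt{\hat H}-\sqrt H\big)^2=O(M^{-2}),\qquad \Prob[\hat H\ne0]=O(M^2H). \]
\end{lem}
\begin{proof}
Take the median of five runs of amplitude estimation. Let $k\ge2$ be an integer and $\delta=\pi k/M$. By~\cite[Theorem 12]{BHMT}, one run returns $\tilde H$ with $|\tilde H-H|\le2\delta\sqrt H+\delta^2$, except with probability at most $1/(2k-2)$. This inequality implies $|\sqrt{\tilde H}-\sqrt H|\le3\delta$. The median violates the latter bound with probability $O(k^{-3})$, which gives the first claim. If $H=\sin^2\theta$, a run returns $0$ with probability $\sin^2(M\theta)/(M\sin\theta)^2=1-O(M^2H)$~\cite[Theorem 11]{BHMT}, which gives the second.
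\end{proof}

\begin{thm}[Mean estimation~\cite{KO}]\label{thm:ko}
Suppose a circuit outputs a real random variable $Y$ of standard deviation $\sigma$. With $O(k\log(1/\delta))$ uses of it, one can estimate $\E Y$ to error $\sigma/k$ with probability at least $1-\delta$.
\end{thm}

\begin{thm}[{\cite[Corollary 1.3]{CKO}}]\label{thm:cko}
Suppose a circuit samples from a distribution on $d$ points. With $O(\min\{d^{1/3}/\eps^{4/3},d^{1/2}/\eps\})$ uses of it, one can decide with probability at least $0.99$ whether this distribution equals a known one or is $\eps$-far from it.
\end{thm}

We also use two standard moment inequalities, those of H\"older and of Paley and Zygmund:
\begin{equation}\label{eq:moments}
\E|X|\ge\frac{(\E X^2)^{3/2}}{(\E X^4)^{1/2}},\qquad
\Prob\big[Y\ge\tfrac12\E Y\big]\ge\frac{(\E Y)^2}{4\,\E Y^2}\quad(Y\ge0).
\end{equation}

\section{Efficient comparison of two distributions}\label{s:compare}

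The routine \textsc{QCompare} of~\cite{SSJ} compares two sets under one distribution. We instead compare one point under two distributions. We first construct two coins whose biases are exactly in the ratio $p(x):q(x)$, and then use them to estimate $|p-q|$. Finally we give a cheaper routine for testing against a known distribution.

\subsection{Coins for the likelihood ratio}

For $\alpha\in[0,1]$, an \emph{$\alpha$-subset} of $[N]$ contains each point independently with probability $\alpha$.

\begin{alg}[$\textsc{Coin}_p(x,\alpha)$]\label{alg:coin}\leavevmode
\begin{enumerate}
\item Draw $y\sim p$, and let $S$ be the union of $\{y\}$ and an independent $\alpha$-subset.
\item Draw $x'\sim p_{S\cup\{x\}}$ and $y'\sim q_{S\cup\{x\}}$.
\item Return heads if $x'=x$ and $y'\in S$.
\end{enumerate}
$\textsc{Coin}_q(x,\alpha)$ is the same procedure with $p$ and $q$ exchanged.
\end{alg}

Each coin makes at most three queries, and for $\alpha=0$ these are $\pqcond$ queries. Let $H_p$ and $H_q$ be the two probabilities of heads. Let $\sigma_p(x,S)$ be the probability that a query to $p$ on $S\cup\{x\}$ returns a point of $S$, and define $\sigma_q$ likewise. Put $\omega(S)=\alpha^{|S|-1}(1-\alpha)^{N-|S|}$, where $0^0=1$.

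\begin{lem}\label{lem:coin}
We have $H_p=p(x)Z(x)$ and $H_q=q(x)Z(x)$, where
$Z(x)=\sum_{S\ne\emptyset}\omega(S)\sigma_p(x,S)\sigma_q(x,S)$.
\end{lem}
\begin{proof}
Step 1 produces $S$ with probability $\omega(S)p(S)$. Moreover $p(S)\,\Prob[x'=x\mid S]=p(x)\sigma_p(x,S)$: both sides equal $p(x)p(S)/p(S\cup\{x\})$, or vanish if $p(S\cup\{x\})=0$. Multiplying by $\omega(S)\sigma_q(x,S)$ and summing gives $H_p$. The expression for $Z$ is symmetric in $p$ and $q$.
\end{proof}

\textit{Remark:} The cancellation of an unknown common factor by detailed balance is in the spirit of Bennett's acceptance ratio method~\cite{Ben}.

The coins are useful only if their biases are not too small. The next definition records what we need. Write $r(x)=p(x)/q(x)$.

\begin{defn}\label{def:scheme}
Let $G,s\ge1$ and $\gamma\ge0$. A \emph{$(G,s,\gamma)$-scheme} consists of a procedure that draws a label $z$ using at most $G$ queries, and two coins that take $z$ as input and use $O(1)$ queries. The label contains a point $x$ distributed according to $q$. The biases satisfy $H_p(z)=r(x)H_q(z)$ and
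\[ \Prob[H_q(z)\le t\text{ and }r(x)\ge\gamma]\le st+\gamma\qquad\text{for all }t>0. \]
\end{defn}

\begin{lem}\label{lem:pair}
Taking $z=x\sim q$ and $\alpha=0$ gives a $(1,s,0)$-scheme of $\pqcond$ queries with $s=12(\lceil\log N\rceil+1)$. If $q$ is uniform, we may take $s=12$.
\end{lem}
\begin{proof}
Fix $t$, and for $i\ge0$ let $A_i=\{x:2^{-i-1}<q(x)\le2^{-i},\ H_q(x)\le t\}$. For $x,y\in A_i$ we have $\sigma_q(x,\{y\})\ge1/3$. Whatever $p$ is, we also have $\sigma_p(x,\{y\})+\sigma_p(y,\{x\})\ge1$. Since $\omega=1$ on singletons,
\[ t|A_i|\ge\sum_{x\in A_i}q(x)Z(x)\ge2^{-i-1}\cdot\frac13\cdot\frac{|A_i|^2}{2}. \]
Thus $q(A_i)\le2^{-i}|A_i|\le12t$. For uniform $q$ at most one $A_i$ is nonempty, and we are done.

In general, let $i_0\ge0$ be the least index with $2^{-i_0}\le12t$. The same inequality shows that $A_i$ is empty for $i<i_0$. The $\lceil\log N\rceil$ indices starting at $i_0$ contribute at most $12t$ each. Every point belonging to a later index has weight at most $12t/N$, so together these contribute at most $12t$.
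\end{proof}

Larger query sets remove the factor $\log N$ from $s$. The following lemma is proved in Section~\ref{a:full}.

\begin{lem}\label{lem:full}
For $\gamma\in(0,1/2]$ there is a $(G,s,\gamma)$-scheme of $\qcond$ queries with $s=O(\log^2(1/\gamma))$ and $G=O(\ell\log(\ell/\gamma))$, where $\ell=\log\log(N/\gamma)$. If $q$ is known, we may take $G=1$.
\end{lem}

\subsection{The \textmd{\textsc{QDistance}} algorithm}

We have $|p-q|=2\,\E_{x\sim q}(1-r(x))_+$. Estimating both the ratio and the mean to full accuracy would multiply the two costs. We avoid this by writing the mean as a telescoping sum in which the expensive terms have small variance.

\begin{alg}[\textsc{QDistance}]\label{alg:dist}
\textbf{Input:} a $(G,s,\gamma)$-scheme and an accuracy $\eps$.
\begin{enumerate}
\item Let $J\ge2$ be the least integer with $C_0\sqrt J\,2^{-J}\le\eps$, where $C_0$ is a large constant. Set $M_j=2^j\lceil\sqrt s\,\rceil$ for $0\le j\le J$.
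\item Define the random variable $f_j(z)$ by running $\textsc{Est}(M_j)$ on both coins and setting $f_j(z)=(1-\hat H_p/\hat H_q)_+$. If $\hat H_q=0$, set $f_j(z)=1$.
\item Define $Y_j$ by drawing one label $z$ and returning $f_j(z)-f_{j-1}(z)$, where $f_{-1}=0$.
\item For each $j$, estimate $\E Y_j$ by Theorem~\ref{thm:ko}, with $k=J2^{J-j}$ and $\delta=1/(10(J+1))$.
\item Return twice the sum of the estimates.
\end{enumerate}
\end{alg}

\begin{thm}\label{thm:qdist}
There is a constant $c>0$ such that, if $\gamma\le c\eps^5$, then \textsc{QDistance} returns $|p-q|$ to additive error $\eps$ with probability at least $9/10$. It makes $O\big((G+\sqrt s)\,\eps^{-1}\log^3(2/\eps)\big)$ queries.
\end{thm}

Section~\ref{a:qdist} contains the proof.

\textit{Remark:} Estimating a distance through amplitude estimation at a sampled point goes back to Bravyi, Harrow and Hassidim~\cite{BHH}. The telescoping sum is the multilevel Monte Carlo method~\cite{Gil,ALL}, in the nested quantum form of Blanchet, Hamoudi, Szegedy and Wang~\cite{BHSW}. Narayanan~\cite{Nar} uses a related classical trade-off between scales. The additional point here is that a ratio is not Lipschitz near zero, which is why Definition~\ref{def:scheme} includes a tail bound.

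\subsection{The \textmd{\textsc{QDifference}} algorithm}

Let $q$ be known. Let $E_1,\dots,E_d$ be disjoint sets such that $0<q(x)\le Rq(y)$ whenever $x,y$ lie in the same set. The discrepancy between $p$ and $q$ inside these sets is
\[ \Gamma=\sum_{i=1}^d\sum_{x\in E_i}\big|p(x)-p(E_i)q_{E_i}(x)\big|. \]
Write $a=p_{\{x,y\}}(x)$ and $b=q_{\{x,y\}}(x)$. The next algorithm produces $a-b$ as an amplitude, without estimating $a$.

\begin{alg}[\textsc{QDifference}]\label{alg:diff}
\textbf{Input:} $\pqcond$ access to $p$, and $q$, $E_1,\dots,E_d$, $R$, $\eps$.
\begin{enumerate}
\item Coherently draw $x\sim p$. If $x\in E_i$, coherently draw $y\sim q_{E_i}$. If $x$ lies in no $E_i$, set $y=x$.
\item On a fresh register, let $A$ prepare a coherent sample from $p_{\{x,y\}}$, and let $\Pi$ project onto the outcome $x$. Put $V_0=A^\dagger(2\Pi-I)A$. Let $V_1$ be a known unitary with $\bra0V_1\ket0=2b-1$.
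\item Prepare a qubit in $\ket+$ and apply $V_0$ or $V_1$ according to its value. Call the outcome heads if the qubit is found in $\ket-$ and the fresh register in $\ket0$.
\item Run $\textsc{Est}(\lceil C_1R/\eps\rceil)$ on the circuit of Steps 1--3, where $C_1$ is a large constant. Return \Equal{} if the result is $0$, and \Far{} otherwise.
\end{enumerate}
\end{alg}

\begin{thm}\label{thm:qdiff}
\textsc{QDifference} makes $O(R/\eps)$ queries. If $p=q$ it always returns \Equal. If $\Gamma\ge\eps$ it returns \Far{} with probability at least $0.99$.
\end{thm}
\begin{proof}
Since $\bra0V_0\ket0=2a-1$, the amplitude of heads given $x,y$ is $a-b$. The circuit makes at most three queries and gives heads with probability $H=\E(a-b)^2$. If $p=q$ then $H=0$, and \textsc{Est} returns $0$. In general, writing $q_i=q_{E_i}$,
\begin{align*}
\Gamma&\le\sum_i\sum_{x,y\in E_i}|p(x)q_i(y)-p(y)q_i(x)|
=\sum_i\sum_{x,y\in E_i}|a-b|\,(p(x)+p(y))(q_i(x)+q_i(y))\\
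&=2\sum_i\sum_{x,y\in E_i}|a-b|\,p(x)(q_i(x)+q_i(y))\le4R\,\E|a-b|\le4R\sqrt H,
\end{align*}
where we used that $|a-b|$ is symmetric in $x$ and $y$. If $\Gamma\ge\eps$, Lemma~\ref{lem:ae} and Markov's inequality give $\Prob[\hat H=0]=O(C_1^{-2})$.
\end{proof}

\textit{Remark:} Encoding a difference of probabilities as an amplitude is also the basis of the $L_2$ testers of~\cite{GL,LWL}.

\section{Property testing of probability distributions}\label{s:dist}

The upper bounds of Table~\ref{tbl} now follow quickly.

\begin{thm}\label{thm:main}
Given $\pqcond$ access to $p$ and $q$, one can estimate $|p-q|$ to additive error $\eps$ with
\[ O\left(\frac{\sqrt{\log N}}{\eps}\log^3\frac2\eps\right) \]
queries. The same number suffices for the Unknown-distribution Test. The distance $|p-u|$ can be estimated with $O(\eps^{-1}\log^3(2/\eps))$ queries.
\end{thm}
\begin{proof}
Combine Lemma~\ref{lem:pair} and Theorem~\ref{thm:qdist}. For the test, estimate the distance to error $\eps/3$.
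\end{proof}

\textit{Remark:} The bounds of~\cite{SSJ} are $\tilde O(\log^4N/\eps^{14})$ for the test and $\tilde O(\eps^{-13})$ for $|p-u|$. For the latter task the classical complexity is $\tilde\Theta(\eps^{-2})$~\cite{Nar,CRS}.

\begin{cor}\label{cor:unif}
The Uniformity Test can be solved with $O(1/\eps)$ $\pqcond$ queries. The uniform distribution is always accepted, and an $\eps$-far one is rejected with probability at least $0.99$.
\end{cor}
\begin{proof}
Use Theorem~\ref{thm:qdiff} with $q=u$, $E_1=[N]$ and $R=1$, so that $\Gamma=|p-u|$.
\end{proof}

\begin{cor}\label{cor:known}
With $\Lambda=\Lambda(N/\eps)$, the Known-distribution Test can be solved with $O(\min\{\Lambda^{1/3}/\eps^{4/3},\Lambda^{1/2}/\eps\})$ $\pqcond$ queries.
\end{cor}
\begin{proof}
Let $R=2\log^{1/4}(N/\eps)$ and $E_0=\{x:q(x)\le\eps/(6N)\}$. Divide the remaining points into the sets $E_i=\{x\notin E_0:R^{-i}<q(x)\le R^{1-i}\}$ for $1\le i\le d$, where $d=\lceil\log_R(6N/\eps)\rceil=O(\Lambda)$. Let $\bar p,\bar q$ be the induced distributions on $\{0,\dots,d\}$. The triangle inequality gives
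\[ |p-q|\le|\bar p-\bar q|+\Gamma+2q(E_0)\le|\bar p-\bar q|+\Gamma+\eps/3. \]
Hence $|p-q|\ge\eps$ implies $|\bar p-\bar q|\ge\eps/3$ or $\Gamma\ge\eps/3$. Test for the first case with Theorem~\ref{thm:cko} and for the second with Theorem~\ref{thm:qdiff}, and accept if both accept. The second test costs $O(R/\eps)=O(\Lambda^{1/3}/\eps)$.
\end{proof}

\textit{Remark:} The division into a test between buckets and a test within buckets follows~\cite{CRS,Nar}. The classical complexity is $\tilde\Theta(\sqrt{\log N}/\eps^2)$~\cite{Nar}.

\begin{cor}\label{cor:full}
Given $\qcond$ access to $p$ and $q$, one can estimate $|p-q|$ to additive error $\eps$ with $\tilde O(\log\log N/\eps)$ queries. If $q$ is known, $O(\eps^{-1}\log^4(2/\eps))$ queries suffice.
\end{cor}
\begin{proof}
Use Lemma~\ref{lem:full} with $\gamma=\min(c,1/2)\,\eps^5$ in Theorem~\ref{thm:qdist}.
\end{proof}

\textit{Remark:} For comparison, the classical $\cond$ algorithms of~\cite{AFL} and~\cite{Nar} use $\tilde O(\log\log N/\eps^2+\eps^{-7})$ and $\tilde O(\eps^{-4})$ queries for these two tasks.

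The lower bounds are as follows. They are proved in Appendix~\ref{a:lower}.

\begin{thm}\label{thm:lower}
There are constants $N_0$ and $\eps_0>0$ such that, for all $N\ge N_0$ and $\eps\le\eps_0$:
\begin{enumerate}
\item the Uniformity Test requires $\Omega(1/\eps)$ queries, even with $\qcond$;
\item for some $q$, the Known-distribution Test requires $\Omega(\Lambda(N)^{1/3}/\eps^{2/3})$ $\pqcond$ queries;
\item for some known $q$, estimating $|p-q|$ to additive error $\eps$ requires $\Omega(\sqrt{\Lambda(N)}/\eps)$ $\pqcond$ queries.
\end{enumerate}
\end{thm}

The other lower bounds in Table~\ref{tbl} follow, since an estimator yields a tester and the oracle of a known distribution can be simulated.

\section{Property testing of Boolean functions}\label{s:bool}

For $f:\{0,1\}^n\to\{0,1\}^m$, let $F_i$ be the fraction of inputs mapped to $i$. Call $\sum_i|F_i-2^{-m}|$ the \emph{imbalance} of $f$. As in~\cite{SSJ}, $\pqcond$ access to $f$ means $\pqcond$ access to the distribution $(F_i)$. Corollary~\ref{cor:unif} and Theorem~\ref{thm:main}, with $N=2^m$, give the following.

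\begin{cor}
Imbalance $0$ can be distinguished from imbalance at least $\eps$ with $O(1/\eps)$ $\pqcond$ queries. The imbalance can be estimated to error $\eps$ with $O(\eps^{-1}\log^3(2/\eps))$ queries.
\end{cor}

\section{Quantum Spectrum Testing}\label{s:spec}

Let $\rho$ be a state of dimension $n\ge2$. A query names an orthonormal basis $\mathcal B=\{\ket{b_i}\}$ and makes a $\pqcond$ query to $p^{\mathcal B}(i)=\bra{b_i}\rho\ket{b_i}$. Thus the rows of the table are indexed by pairs $(\mathcal B,S)$.

These probabilities need not be rational, so a convention is needed. Bases are specified to finite but arbitrarily fine precision, each frequency in the table is correct to within $1/T$, and the algorithm must succeed for all $T$ large enough in terms of $n$ and $\eps$. A coherent sample is then arbitrarily close to an exact one, so rounding can be ignored in upper bounds.

We first bound how much of $\Delta=\rho-I/n$ is visible in a random basis. The fourth-moment argument is known (see Ambainis and Emerson~\cite{AE}), and random bases were used to test mixedness from copies of $\rho$ in~\cite{BCL}. We include the short proof. Here $\|\cdot\|_2$ is the Hilbert--Schmidt norm.

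\begin{lem}\label{lem:basis}
For a Haar-random basis, $|p^{\mathcal B}-u|\ge\|\Delta\|_2/8$ with probability at least $1/36$.
\end{lem}
\begin{proof}
Let $X_i=\bra{b_i}\Delta\ket{b_i}$ and $Y=\sum_i|X_i|=|p^{\mathcal B}-u|$. The average of $(\ket{b_i}\bra{b_i})^{\otimes k}$ is the normalised projector onto the symmetric subspace. As $\tr\Delta=0$, this gives
\[ \sigma^2:=\E X_i^2=\frac{\tr\Delta^2}{n(n+1)},\qquad
\E X_i^4=\frac{3(\tr\Delta^2)^2+6\tr\Delta^4}{n(n+1)(n+2)(n+3)}\le9\sigma^4. \]
By~\eqref{eq:moments}, $\E Y\ge n\sigma/3$. Also $\E Y^2\le n^2\sigma^2$, so~\eqref{eq:moments} gives $\Prob[Y\ge n\sigma/6]\ge1/36$. Finally, $n\sigma/6\ge\|\Delta\|_2/8$ for $n\ge2$.
\end{proof}

\begin{alg}[\textsc{MixednessTest}]\label{alg:mixed}
\textbf{Input:} access to $\rho$ as above, and a parameter $\eta\in(0,1]$.
\begin{enumerate}
\item Choose $100$ independent Haar-random bases.
\item In each basis, run the test of Corollary~\ref{cor:unif} with distance $\eta/8$.
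\item Return \Far{} if any run does, and \Equal{} otherwise.
\end{enumerate}
\end{alg}

\begin{thm}\label{thm:spec}
Algorithm~\ref{alg:mixed} distinguishes $\rho=I/n$ from $\|\rho-I/n\|_2\ge\eta$ with $O(1/\eta)$ queries. Hence $O(\sqrt n/\eps)$ queries suffice for distance $\eps$ in trace norm, and $O(1/\eps)$ for distance $\eps$ in operator norm.

For $\eps\le1/4$ the trace-norm problem requires $\Omega(\sqrt n/\eps)$ queries, even with $\qcond$ access and with bases queried in superposition.
\end{thm}
\begin{proof}
If $\rho=I/n$, every $p^{\mathcal B}$ is uniform. If $\|\Delta\|_2\ge\eta$, Lemma~\ref{lem:basis} bounds the failure probability by $(35/36)^{100}+0.01<0.1$. The two consequences follow from $\|\Delta\|_2\ge\|\Delta\|_1/\sqrt n$ and $\|\Delta\|_2\ge\|\Delta\|_\infty$. The lower bound is proved in Section~\ref{a:unif}.
\end{proof}

\textit{Remark:} A lower bound of the same order is known for a different oracle, which prepares a purification of $\rho$~\cite{CWZ}.

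\section{Discussion}

In our algorithms and lower bounds alike, pair queries make a distribution on $N$ points behave like one on about $\log N$ points, one for each scale of probability. Unrestricted queries can also compare different scales. This accounts for the separation between Corollary~\ref{cor:full} and Theorem~\ref{thm:lower}(3).

Three gaps are not closed here. For the Unknown-distribution Test, our bounds place the exponent of $\log N$ between $1/3$ and $1/2$. For the Known-distribution Test, they fix the dependence on $N$ at constant $\eps$, but not the joint dependence on $N$ and $\eps$. For distance estimation, the upper and lower bounds differ by a factor $O(\sqrt{\log\log N}\,\log^3(2/\eps))$.

\appendix
\section*{Appendix}

\section{Efficient comparison of two distributions}

\subsection{Proof of Theorem~\ref{thm:qdist}}\label{a:qdist}

We have $J=O(\log(2/\eps))$ and $2^J=O(\eps^{-1}\sqrt{\log(2/\eps)})$. So we can choose $c$ such that $\gamma\le16^{-J}$. Let $f(z)=(1-r(x))_+$, so that $2\E f=|p-q|$. We claim that
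\begin{equation}\label{eq:mse}
\E(f_j-f)^2=O(J4^{-j})\qquad(0\le j\le J).
\end{equation}

Fix $z$ with $H_q(z)>0$. Let $a=\sqrt{H_p(z)}$ and $b=\sqrt{H_q(z)}$, and let $\hat a,\hat b$ be the square roots of the estimates. Put $\theta=\min(1,a/b)$ and $\hat\theta=\min(1,\hat a/\hat b)$, with $\hat\theta=0$ if $\hat b=0$. Then $f=1-\theta^2$ and $f_j=1-\hat\theta^2$, and
\[ b\,|\hat\theta-\theta|\le\hat\theta\,|b-\hat b|+|\min(\hat a,\hat b)-\min(a,b)|\le2|\hat b-b|+|\hat a-a|. \]
Since $|f_j-f|\le\min(1,2|\hat\theta-\theta|)$, Lemma~\ref{lem:ae} gives, for a constant $C$,
\begin{equation}\label{eq:pointwise}
\E[(f_j-f)^2\mid z]\le\min\Big\{1,\frac{C}{4^js\,H_q(z)}\Big\}.
\end{equation}
This also holds when $H_q(z)=0$, with the right side read as $1$. Let $\mathcal E$ be the event that $r(x)<\gamma$ and $H_q(z)\le1/s$.
\begin{itemize}
\item \textit{Outside $\mathcal E$.} We have $\Prob[H_q(z)\le t\text{ and not }\mathcal E]\le st+\gamma$ for all $t>0$. For $t\le1/s$ this follows from Definition~\ref{def:scheme}, and for larger $t$ it is trivial. Integrating the tail of~\eqref{eq:pointwise} bounds this contribution by
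\[ \gamma+\int_0^1\min\{1,C4^{-j}/y\}\,dy=O((j+1)4^{-j}). \]
\item \textit{On $\mathcal E$.} Here $H_p(z)\le\gamma/s$, so $\hat H_p=0$ except with probability $O(4^j\gamma)$. When $\hat H_p=0$ we have $f_j=1$ and $|f_j-f|\le\gamma$. The contribution is $O(4^j\gamma)=O(4^{-j})$.
\end{itemize}
This proves~\eqref{eq:mse}.

It follows that $Y_j$ has standard deviation $O(\sqrt J\,2^{-j})$; for $j=0$, use $Y_0\in[0,1]$. With probability at least $9/10$, each of the $J+1$ estimates in Step 4 therefore has error $O(2^{-J}/\sqrt J)$. Also $\sum_j\E Y_j=\E f_J$, which by~\eqref{eq:mse} is within $O(\sqrt J\,2^{-J})$ of $\E f$. The total error is $O(\sqrt J\,2^{-J})$, with a constant independent of $C_0$. It is thus at most $\eps$ for large $C_0$.

After deferring measurements, $Y_j$ is the output of a circuit with $O(G+M_j)$ queries. The total number of queries is
\[ O\Big(\sum_{j=0}^JJ2^{J-j}\log J\,(G+2^j\sqrt s)\Big)=O\big((G+\sqrt s)\,2^JJ^2\log J\big), \]
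which is within the stated bound. \qed

\subsection{Proof of Lemma~\ref{lem:full}}\label{a:full}

We choose $\alpha$ so that an $\alpha$-subset has weight comparable to that of $x$. Random reference sets, with a binary search for their density, were used in~\cite{FJOPS,AFL}.

\textbf{A good density.}
Call $x$ \emph{ordinary} if $q(x)>0$ and $\gamma\le r(x)\le4/\gamma$. Divide the ordinary points into $K=O(\log(1/\gamma))$ classes, in each of which $r$ varies by a factor of at most $2$. For ordinary $x$, let $A(x)$ be the set of points $y$ in its class with $q(y)\le q(x)$. Put
\[ m(x)=q(A(x)),\qquad \alpha(x)=q(x)/m(x)\in[q(x),1]. \]
Within a class, all points with $m(x)\le t$ lie in $A(x')$ for the heaviest such point $x'$. Hence
\begin{equation}\label{eq:cdf}
q(\{x\text{ ordinary}:m(x)\le t\})\le Kt.
\end{equation}

Let $S$ be an $\alpha$-subset with $\alpha\ge\alpha(x)/2$. Then $Y=q(S\cap A(x))/q(x)$ is a sum of independent variables in $[0,1]$, with mean $\mu=\alpha/\alpha(x)\ge1/2$. So $\E Y^2\le\mu^2+\mu\le3\mu^2$, and~\eqref{eq:moments} gives $\Prob[Y\ge1/4]\ge1/12$. On this event $q(S)\ge q(x)/4$ and $p(S)\ge p(x)/8$, so $\sigma_q(x,S)\ge1/5$ and $\sigma_p(x,S)\ge1/9$. As $Z(x)=\E[\sigma_p\sigma_q]/\alpha$, we obtain
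\begin{equation}\label{eq:good}
\E\,\sigma_q(x,S)\ge\frac1{60},\qquad H_q\ge\frac{q(x)}{540\,\alpha}\qquad\text{for }\alpha\ge\alpha(x)/2.
\end{equation}
On the other hand, $\E\,\sigma_q(x,S)\le\E\,q(S)/q(x)=\alpha/q(x)$ for every $\alpha$.

\textbf{The label.}
We draw $x\sim q$ and look for a power of two $\hat\alpha\le1$ satisfying
\begin{equation}\label{eq:alpha}
q(x)/120\le\hat\alpha\le\alpha(x).
\end{equation}
If $q$ is known, take the largest power of two not exceeding $q(x)$.

Otherwise let $L=\lceil\log(480N/\gamma)\rceil$. To test an index $0<i<L$, estimate $\E\,\sigma_q(x,S)$ at $\alpha=2^{-i}$ by independent trials of one query each. Call $i$ \emph{high} if the estimate is at least $1/90$, and \emph{low} otherwise. Declare $0$ high and $L$ low. Binary search finds a high $i$ with $i+1$ low in $O(\ell)$ tests, and we set $\hat\alpha=2^{-i}$.

With $O(\log(\ell/\gamma))$ trials per test, all estimates are accurate to $1/400$ except with probability $\gamma/4$. Suppose they are, and that $x$ is ordinary with $q(x)\ge\gamma/(4N)$. Then a high index has $2^{-i}\ge q(x)/120$, and by~\eqref{eq:good} a low index has $2^{-i}<\alpha(x)/2$. Both statements also hold at the declared endpoints, so~\eqref{eq:alpha} follows. The label is $z=(x,\hat\alpha)$.

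\textbf{The coins.}
Let $\beta=\gamma/(4K)$. Each coin chooses $\alpha$ uniformly from the powers of two in $[\hat\alpha,\min(1,120\hat\alpha/\beta)]$ and runs Algorithm~\ref{alg:coin}. There are at most $K'=O(\log(1/\gamma))$ choices. By Lemma~\ref{lem:coin}, $H_p(z)=r(x)H_q(z)$ for every label.

Exclude four events, each of probability at most $\gamma/4$: that $r(x)>4/\gamma$; that $q(x)<\gamma/(4N)$; that $x$ is ordinary with $m(x)<\beta$; and that some estimate is inaccurate. Any remaining $x$ with $r(x)\ge\gamma$ is ordinary and has $\hat\alpha\le\alpha(x)\le120\hat\alpha/\beta$. One of the choices then lies in $[\alpha(x)/2,\alpha(x)]$, so~\eqref{eq:good} gives $H_q(z)\ge m(x)/(540K')$. By~\eqref{eq:cdf},
\[ \Prob[H_q(z)\le t\text{ and }r(x)\ge\gamma]\le540KK't+\gamma, \]
as required. \qed

\section{Lower bounds}\label{a:lower}

\subsection{Tables with independent entries}\label{a:iid}

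Fix an algorithm making $Q$ queries. Let $\mu=(\mu_S)$ assign a distribution to each row. Write $\acc(\mu)$ for the acceptance probability when all entries of the table are independent and those in row $S$ have law $\mu_S$. We abbreviate $\acc((p_S)_S)$ to $\acc(p)$. Let $h(\mu_S,\nu_S)=\|\sqrt{\mu_S}-\sqrt{\nu_S}\|_2$. The first lemma is a version, for many rows, of Belovs's Hellinger lower bound~\cite{Bel}.

\begin{lem}\label{lem:hybrid}
There are probability distributions $\pi_1,\dots,\pi_Q$ on the rows, depending only on the algorithm and $\mu$, such that for every $\nu$,
\[ |\acc(\mu)-\acc(\nu)|\le2\sum_{k=1}^Q\Big(\sum_S\pi_k(S)\,h(\mu_S,\nu_S)^2\Big)^{1/2}. \]
\end{lem}
\begin{proof}
Make the algorithm unitary, and store entry $(S,t)$ in its own register, in the state $\sum_x\sqrt{\mu_S(x)}\ket x$. A query is then a unitary $U=\sum_{S,t}\ket{S,t}\bra{S,t}\otimes U_{S,t}$, where $U_{S,t}$ acts only on that entry and on the answer register. Let $W_S$ be the planar rotation taking $\sqrt{\mu_S}$ to $\sqrt{\nu_S}$, so that $\|W_S-I\|=h(\mu_S,\nu_S)$. Let $W$ apply these rotations to all entries.

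Up to a final application of $W$, which does not affect acceptance, the run on $\nu$ is the run on $\mu$ with $U$ replaced by $W^\dagger UW$. On block $(S,t)$ all other rotations cancel, so the two queries differ there by at most $2h(\mu_S,\nu_S)$ in norm. Let $\pi_k$ be the distribution of the row register just before query $k$ in the run on $\mu$. Replacing the queries one at a time, starting from the last, bounds the distance between the final state vectors by the stated sum. This distance bounds the difference of the acceptance probabilities.
\end{proof}

To connect independent entries with exact frequencies, we use two results of Zhandry about $Q$-query algorithms.
\begin{itemize}
\item[(Z1)] Consider a function whose values are independent with a common law. Consider also a function made by drawing $k$ independent values from that law and giving each argument an independent uniform choice among them. The two are distinguished with advantage $O(Q^3/k)$~\cite{Z12}.
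\item[(Z2)] A uniform permutation of $[T]$ is distinguished from a uniform function $[T]\to[T]$ with advantage $O(Q^3/T)$~\cite{Z15}.
\end{itemize}
For a single row, the next argument appears in~\cite{Bel}.

\begin{lem}\label{lem:iid}
Suppose all values $\mu_S(x)$ are multiples of $1/T$, and every table with frequencies $\mu$ is accepted with probability at least $2/3$. Then $\acc(\mu)\ge2/3-O(Q^3/\sqrt T)$. The corresponding statement holds for rejection.
\end{lem}
\begin{proof}
Fix such a table $O$, and consider the table $O(S,g_S(t))$ for independent random maps $g_S:[T]\to[T]$. If these are uniform permutations, the frequencies are still $\mu$. If they are uniform functions, the entries are independent with laws $\mu_S$. A query is simulated by two queries to the function $S\mapsto g_S$. By (Z1), in both cases we may instead choose the $g_S$ from a pool of $k$ independent maps, at cost $O(Q^3/k)$. By (Z2), changing the pool from permutations to functions, one map at a time, costs $O(kQ^3/T)$. Take $k=\lceil\sqrt T\rceil$.
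\end{proof}

Given finitely many rational inputs, we take $T$ to be a large common multiple of all denominators. A correct algorithm then satisfies
\begin{equation}\label{eq:correct}
\acc(p)\ge0.66\ \text{ if $p$ must be accepted},\qquad \acc(p)\le0.34\ \text{ if $p$ must be rejected}.
\end{equation}
The bound $2Q\max_Sh(\mu_S,\nu_S)$ from Lemma~\ref{lem:hybrid} does not depend on $T$. So, by rational approximation, the finite list may include irrational $p$ of full support, provided that all nearby distributions require the same answer. In the setting of Section~\ref{s:spec}, rounding moves each row by at most $\sqrt{n/T}$ in $h$, so for large $T$,~\eqref{eq:correct} holds for all states at once.

\subsection{Uniformity and spectrum testing}\label{a:unif}

Let $p(x)=(1+\zeta_x)/N$ with all $|\zeta_x|\le1/2$, and let $\bar\zeta$ be the average of $\zeta$ over $S$. Then
\begin{equation}\label{eq:chi}
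h(p_S,u_S)^2\le\sum_{x\in S}\frac{(p_S(x)-u_S(x))^2}{u_S(x)}=\frac1{|S|}\sum_{x\in S}\Big(\frac{\zeta_x-\bar\zeta}{1+\bar\zeta}\Big)^2\le\frac4{|S|}\sum_{x\in S}\zeta_x^2.
\end{equation}
Let $\eps\le1/4$. Let $D$ be a diagonal matrix with $\lfloor N/2\rfloor$ entries $1$, as many entries $-1$, and one zero if $N$ is odd. Taking $\zeta_x=2\eps D_{xx}$ gives $|p-u|>\eps$, and $h\le4\eps$ in every row. Lemma~\ref{lem:hybrid} and~\eqref{eq:correct} give $0.32\le8\eps Q$. This proves Theorem~\ref{thm:lower}(1).

For states, take $N=n$ and $\rho=(I+2\eps VDV^\dagger)/n$ with $V$ Haar-random. Then $\|\rho-I/n\|_1>\eps$. In any fixed basis, $\zeta_i=2\eps\bra{b_i}VDV^\dagger\ket{b_i}$ satisfies $|\zeta_i|\le1/2$, and $\E\zeta_i^2\le4\eps^2/n$ by the second moment in the proof of Lemma~\ref{lem:basis}. So by~\eqref{eq:chi}, every row $(\mathcal B,S)$ has $\E_Vh^2\le16\eps^2/n$.

Apply Lemma~\ref{lem:hybrid} with $\mu$ given by $I/n$. The $\pi_k$ do not depend on $V$. Averaging over $V$ and using Jensen's inequality gives $0.32\le8\eps Q/\sqrt n$. This completes the proof of Theorem~\ref{thm:spec}. \qed

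\subsection{Distributions for which pair queries do not help}

We use blocks of rapidly growing size, as in the classical lower bounds of~\cite{CRS,Nar}. Let $d$ be the largest integer with $2d^{5d}\le N$, so that $d=\Theta(\Lambda(N))$. Partition $[N]$ into blocks $B_0,\dots,B_d$, with $|B_i|=d^{5i}$ for $i<d$ and $|B_d|\ge d^{5d}$. For a probability vector $w=(w_0,\dots,w_d)$, let $p^w$ spread the weight $w_i$ uniformly over $B_i$. The known distribution is
\[ q=p^{w^*},\qquad w^*=\Big(\frac34,\frac1{4d},\dots,\frac1{4d}\Big), \]
so that $|p^w-q|=|w-w^*|$. Let $F(w)$ be the value of $\acc$ when row $[N]$ has law $p^w$ but every pair row $S$ has law $q_S$.

\begin{lem}\label{lem:blocks}
On probability vectors, $F$ is a polynomial of degree at most $2Q$ with values in $[0,1]$. If all $w_i\ge1/(8d)$, then
\[ |F(w)-\acc(p^w)|\le24\,Q\,|w-w^*|/d. \]
\end{lem}
\begin{proof}
The acceptance probability is a polynomial of degree at most $2Q$ in the indicators of the events $O(S,t)=x$~\cite{BBCMW}. We may assume that each monomial involves distinct entries. Taking expectations proves the first claim.

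A pair inside one block has the same conditional law under $p^w$ and $q$. For $x\in B_i$ and $y\in B_j$ with $i<j$, the square root of the conditional law under $p^w$ is $(\cos\theta,\sin\theta)$, where
\[ \tan\theta=\sqrt{|B_i|/|B_j|}\,\sqrt{w_j/w_i}. \]
The first factor is at most $d^{-5/2}$. On $[1/(8d),1]^2$, the partial derivatives of the second are at most $12d^{3/2}$ in absolute value. If $\theta^*$ is the angle for $q$, then $h\le|\theta-\theta^*|\le|\tan\theta-\tan\theta^*|\le12|w-w^*|/d$. Now apply Lemma~\ref{lem:hybrid}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}(2)}

Let $\eps\le1/32$ and $k=\lfloor d/(32\eps)^2\rfloor\ge d$. Let $e$ be the empirical distribution of $k$ uniform samples from $\{1,\dots,d\}$. Set $w_0=3/4$ and $w_i=(1/d+e_i)/8$ for $i\ge1$. Then $|w-w^*|=Y/8$, where $Y=\sum_i|e_i-1/d|$.

The binomial variable $ke_i$ has variance $\sigma^2\in[k/(2d),k/d]$ and fourth central moment at most $3\sigma^4+\sigma^2\le5\sigma^4$. By~\eqref{eq:moments} and the Cauchy--Schwarz inequality, $\sqrt{d/(10k)}\le\E Y\le\sqrt{d/k}$. Changing one sample changes $Y$ by at most $2/k$, so $\operatorname{Var}Y\le2/k$ by the Efron--Stein inequality. With probability $1-O(1/d)$, therefore,
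\[ \eps\le\tfrac1{32}\sqrt{d/k}\le|w-w^*|\le\tfrac14\sqrt{d/k}. \]
We may assume $Q\le k^{1/3}$. For these $w$ the error in Lemma~\ref{lem:blocks} is then $O(d^{-1/2})$. By~\eqref{eq:correct}, for large $d$ a correct tester has $F(w^*)-\E F(w)\ge1/4$.

Now generate row $[N]$ from a function $g:[T]\to\{1,\dots,d\}$ as follows. Independently for each $t$, choose $B_0$ with probability $3/4$, a uniformly random one of $B_1,\dots,B_d$ with probability $1/8$, and $B_{g(t)}$ with probability $1/8$. Let entry $t$ be a uniform point of the chosen block. Once the auxiliary randomness is fixed, a query to this row costs two queries to $g$.

A uniform $g$ gives acceptance probability $F(w^*)$. A function $g$ of the second kind in (Z1) gives $\E F(w)$. Hence $1/4\le O(Q^3/k)$, and $Q=\Omega(d^{1/3}/\eps^{2/3})$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}(3)}

We construct two laws for $w$ that no bounded polynomial of low degree can separate. Without conditioning and at constant accuracy, an $\tilde\Omega(\sqrt d)$ bound for distance estimation on $d$ points is due to Bun, Kothari and Thaler~\cite{BKT}. Kayal, Magniez, Sen and Szab\'o~\cite{KMSS} combine moment matching with the polynomial method one coordinate at a time, and Bao, Gao and Yao~\cite{BGY} match Fourier modes of random angles. Our argument is of the same kind. It uses the following explicit pair of angles, built from a Jackson kernel, to obtain the dependence on $\eps$.

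\begin{lem}\label{lem:angles}
For every integer $m\ge1$ there are finitely supported random angles $\Phi_0,\Phi_1\in(-\pi,\pi]$ such that:
\begin{enumerate}
\item $\E g(\Phi_0)=\E g(\Phi_1)$ for every trigonometric polynomial $g$ of degree at most $m$;
\item $\E\sin\Phi_b=0$ and $\E\Phi_b^4=O(m^{-4})$ for $b=0,1$;
\item $\E|\sin(\Phi_1/2)|-\E|\sin(\Phi_0/2)|\ge1/(80m)$.
\end{enumerate}
\end{lem}
\begin{proof}
Let
\[ K(\phi)=\Big(\frac{\sin(m\phi/2)}{\sin(\phi/2)}\Big)^6=\Big(\sum_{|l|<m}(m-|l|)e^{il\phi}\Big)^3. \]
Its degree is less than $3m$, and its Fourier coefficients $\hat K(l)$ are non-negative with sum $K(0)=m^6$. The expression being cubed lies in $[0,m^2]$ and has mean $m$, so $\hat K(0)\le m^5$.

Put $\phi_k=k\pi/(4m)$ for $-4m<k\le4m$. For $k\equiv b\pmod 2$, let $\Phi_b=\phi_k$ with probability $K(\phi_k)/(4m\hat K(0))$. Summing exponentials over these $4m$ equally spaced points shows that, for $g$ with an absolutely convergent Fourier series,
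\begin{equation}\label{eq:alias}
\E g(\Phi_b)=\frac1{\hat K(0)}\sum_{j\in\mathbb Z}(-1)^{bj}\sum_{|l|<3m}\hat K(l)\,\hat g(4mj-l).
\end{equation}
If $g$ has degree at most $m$, only $j=0$ contributes. This proves (1), and $g=1$ shows that the probabilities sum to one.

Both laws are symmetric modulo $2\pi$. Also $4m\hat K(0)\ge K(0)=m^6$, and $K(\phi_k)\le(\pi/|\phi_k|)^6$ for $k\ne0$. So $\phi_k$ has probability at most $(4/|k|)^6$, which gives (2).

For $g(\phi)=|\sin(\phi/2)|$ we have $\hat g(l)=-2/(\pi(4l^2-1))$, which is negative for $l\ne0$. By~\eqref{eq:alias}, only odd $j$ contribute to $\E g(\Phi_1)-\E g(\Phi_0)$, and every term is non-negative. Keeping $j=\pm1$, where $|4mj-l|\le7m$, bounds the difference below by
\[ \frac{4m^6}{m^5}\cdot\frac{2}{196\pi m^2}\ge\frac1{80m}.\qedhere \]
\end{proof}

\textbf{The two laws.}
Set $m=\lfloor\sqrt d/(2000\eps)\rfloor$ and $\tau=\sqrt d/m$, so that $2000\eps\le\tau\le4000\eps$. By the choice of $\eps_0$ and $N_0$, we may take $\tau$ and $1/d$ smaller than any given constant. Define $\phi^*\in(0,\pi/2)$ by $\cos\phi^*=1-1/(2d)$, so that $1/(2\sqrt d)\le\sin\phi^*\le1/\sqrt d$. For $b\in\{0,1\}$ let
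\[ X^{(b)}=\tfrac14\big(\cos\phi^*-\cos(\phi^*+\Phi_b)\big)=\tfrac12\sin(\Phi_b/2)\sin(\phi^*+\Phi_b/2). \]
The first expression shows that $-1/(8d)\le X^{(b)}\le1/2$, and that $\E X^{(b)}=\frac14\cos\phi^*\,\E(1-\cos\Phi_b)$. The second shows that $|X^{(b)}|$ is within $\Phi_b^2/8$ of $\frac12\sin\phi^*\,|\sin(\Phi_b/2)|$. Put $e_b=d\,\E|X^{(b)}|$. Since $m^{-2}=\tau^2/d$, Lemma~\ref{lem:angles} gives
\begin{equation}\label{eq:X}
\E X^{(b)}=O(\tau^2/d),\quad \E(X^{(b)})^2=O(\tau^2/d^2),\quad e_b=O(\tau),\quad e_1-e_0\ge\frac\tau{320}-O(\tau^2)\ge\frac\tau{400}.
\end{equation}
Under law $b$, draw independent copies $X_1,\dots,X_d$ of $X^{(b)}$ and set
\[ w_i=\frac1{4d}+X_i\ge\frac1{8d}\quad(1\le i\le d),\qquad w_0=\frac34-\sum_iX_i. \]
It can happen that $w_0<0$. Define $\tilde F=F(w)$ if $w_0\ge0$, and $\tilde F=0$ otherwise, so that $\tilde F\in[0,1]$. Write $\E_b$ for expectation under law $b$.

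Suppose that an estimator makes $Q\le m/2$ queries. Let it accept when its estimate exceeds $(e_0+e_1)/2$.

\textbf{Correctness separates the laws.}
We have $|w-w^*|=\sum_i|X_i|+|\sum_iX_i|$. By~\eqref{eq:X} and Chebyshev's inequality, with probability at least $0.99$ under law $b$,
\[ \big|\,|w-w^*|-e_b\big|=O(\tau^2+\tau/\sqrt d)\le\tau/2000. \]
For such $w$ we have $|w-w^*|=O(\tau)$, and so $w_0\ge1/2$. Moreover $|p^w-q|$ lies on the same side of the threshold as $e_b$, at distance at least $\tau/800-\tau/2000>\eps$ from it. Thus~\eqref{eq:correct} applies to these finitely many inputs. The error in Lemma~\ref{lem:blocks} is $O(m\tau/d)=O(d^{-1/2})$. It follows that
\begin{equation}\label{eq:sep}
\E_1\tilde F\ge0.6,\qquad\E_0\tilde F\le0.4.
\end{equation}

\textbf{Low degree does not.}
Change the coordinates from law $0$ to law $1$ one at a time. When changing coordinate $i$, condition on all the others. If $\sum_{j\ne i}X_j\le1/4$, then $w_0\ge0$ for every value of $X_i$. In that case $\tilde F$ is a polynomial of degree at most $2Q\le m$ in $X_i$, and hence a trigonometric polynomial of degree at most $m$ in the underlying angle. By Lemma~\ref{lem:angles}(1), its conditional expectation does not change.

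At every stage, $\sum_{j\ne i}X_j$ has mean $O(\tau^2)\le1/8$ and variance $O(\tau^2/d)$, by~\eqref{eq:X}. It therefore exceeds $1/4$ with probability $O(\tau^2/d)$. Summing over the $d$ stages gives $|\E_1\tilde F-\E_0\tilde F|=O(\tau^2)$, which contradicts~\eqref{eq:sep} for small $\tau$. Hence $Q>m/2=\Omega(\sqrt{\Lambda(N)}/\eps)$. \qed

\end{document}
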